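\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{example}{section}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\LL{{\mathscr L}}
\def\FF{{\cal F}}
\def\eps{\varepsilon}

\begin{document}
\title{The Size of a Hierarchical Cucker-Smale Flock With Random Interactions at the Critical Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Birds ordered in a hierarchy align with their superiors through random weights whose conditional mean is $p/(1+\text{distance})$. We ask how far they spread before they flock, as a function of the depth $D$ of the hierarchy. If every follower has one leader and the time step is below a bound independent of $D$, the expected distance to the first bird grows by a factor at most $\exp(C\sqrt D)$, however large the initial velocities. This order is sharp when speeds above $p$ are allowed. For a chain of $k$ birds we give planar initial data of polynomial size from which, with high probability, the last gap is multiplied by $\exp(c\sqrt k)$. The lower bound holds for links that fail with constant probability, and for all weights with the above mean if the time step is polynomially small. For a chain on a line, with time step of order $1/k$, the expected gaps grow only by a bounded factor.
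\end{abstract}

\section{Introduction}

Let $x_i[t]$ and $v_i[t]$, vectors in $\R^3$, be the position and velocity of the $i$-th of $k$ birds after $t$ steps of length $h>0$. In the model of Cucker and Smale \cite{CS}, with the hierarchical leadership of Shen \cite{Shen}, bird $i$ watches a set $\LL(i)$ of birds with smaller labels, and
\begin{equation}\label{eq:model}
\begin{cases}
x_i[t+1]=x_i[t]+hv_i[t],\\
v_i[t+1]=v_i[t]+h\sum_{j\in\LL(i)}a_{ij}[t+1]\,(v_j[t]-v_i[t]).
\end{cases}
\end{equation}
The weights $a_{ij}$ decay like a power $-\alpha$ of the distance. The birds \emph{flock} if their velocities tend to a common limit and their relative positions converge. The critical exponent is $\alpha=1$; see Cucker and Dong \cite{CD}.

Dalmao and Mordecki \cite{DM} let the weights be random, with conditional mean at least $p(1+\|x_i-x_j\|)^{-\alpha}$. They show that the expected relative velocities are summable in time when $\alpha<1$. For $\alpha=1$ they need conditions that become stricter as the flock gets larger, such as $v_0<p/(2(k-1))$, where $v_0$ is the largest initial speed relative to the first bird. Cotil \cite{Cotil} obtains, for deterministic weights in continuous time, a condition inversely proportional to the depth of the hierarchy. Yet for such weights Pignotti and Reche Vallejo \cite{PR} prove flocking under any non-integrable kernel, with no smallness condition.

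This suggests that depth does not prevent flocking at $\alpha=1$ but has a cost of another kind. We ask: \emph{for initial velocities of fixed size, how large can a deep flock become before it settles?} An induction along the hierarchy that loses a constant factor at each level gives a bound exponential in the depth. Exponential amplification along a chain does occur in linear flocks with position feedback, as shown by Veerman \cite{Veerman}; see also \cite{SPH} on the difficulty of following a predecessor. In a different model, with links of finite range, Chazelle \cite{Chazelle} found far longer transients.

We take the conditional mean to be exactly $p/(1+\|x_i-x_j\|)$, as it is in the two basic examples of \cite{DM}. For a chain, and speeds above $p$, the answer is then the exponential of the \emph{square root} of the depth. Theorem~\ref{th:upper} gives the upper bound, under a restriction on $h$ that does not involve the depth. It holds for every hierarchy, with an extra factor for birds that have several leaders. Theorem~\ref{th:lower} gives the lower bound, for weights that never exceed the Cucker-Smale kernel or for polynomially small $h$. We know of no earlier upper bound for this model that is subexponential in the depth for velocities of fixed size, and of no earlier superpolynomial lower bound, even for deterministic weights.

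The growth comes from velocities that turn. Proposition~\ref{pr:line} shows that it is absent on a line when $h$ is of order $1/k$. In the plane, a follower obeys approximately the kinematic equation of a bicycle of length $p$, studied for instance in \cite{FLT}, and its distance to its leader grows exponentially with the distance covered by the rear wheel.

Section 2 fixes the model, Section 3 states the results and Section 4 gives examples. The proofs are in Section 5, and Section 6 lists what remains open.

\section{Preliminaries}

\subsection{Hierarchies and weights}

We assume that $\LL(1)=\emptyset$ and $\emptyset\ne\LL(i)\subset\{1,\dots,i-1\}$ for $i\ge2$. A \emph{line of command} is a sequence $i_0,i_1,\dots,i_n$ with $i_{r+1}\in\LL(i_r)$ for all $r<n$. The \emph{depth} $D$ is the largest possible $n$. We write $d=\max_i|\LL(i)|$, and $b$ for the largest number of birds with two or more leaders on one line of command. If each follower has a single leader, then $d=1$ and $b=0$. The \emph{chain} is the hierarchy $\LL(i)=\{i-1\}$, of depth $k-1$.

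The initial data are deterministic, and $\FF_t$ is generated by the positions and velocities up to step $t$. Throughout, $p\in(0,1]$, $hd\le1$, and for $j\in\LL(i)$
\begin{equation}\label{eq:mean}
0\le a_{ij}[t+1]\le1,\qquad
\E(a_{ij}[t+1]\mid\FF_t)=\frac{p}{1+\|x_i[t]-x_j[t]\|}.
\end{equation}
No independence is assumed. We put
$$
x_0=\max_i\|x_i[0]-x_1[0]\|,\qquad v_0=\max_i\|v_i[0]-v_1[0]\|,
$$
and exclude the trivial case $v_0=0$. The \emph{size} of the flock is
$$
S=\sup_{t\ge0}\max_i\|x_i[t]-x_1[t]\|.
$$

\subsection{Change of units}\label{sec:units}

In the rest of this section and in Section 5, velocities are divided by $p$, and we write $|\cdot|$ for the norm. Put $\delta=hp\le h$ and $\xi_{ij}=ha_{ij}\in[0,h]$. Then $x_i[t+1]=x_i[t]+\delta v_i[t]$, and
$$
\E(\xi_{ij}[t+1]\mid\FF_t)=\frac{\delta}{1+|x_i[t]-x_j[t]|}.
$$
For the chain and $i\ge2$ we use the notation
$$
g_i=x_{i-1}-x_i,\qquad u_i=v_{i-1}-v_i,\qquad \sigma_i=1+|g_i|,\qquad \xi_i=\xi_{i,i-1},
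$$
with $u_1=0$ and $\xi_1=0$. The length of the polygonal path described by the velocity $v_i$ up to step $t$ is
$$
L_i[t]=\sum_{s<t}\xi_i[s+1]\,|u_i[s]|.
$$

\subsection{Basic results}

Since $hd\le1$, each new velocity is a convex combination of old ones. All velocities therefore stay in the convex hull of the initial ones. For the chain,
\begin{equation}\label{eq:u}
u_i[t+1]=(1-\xi_i[t+1])\,u_i[t]+\xi_{i-1}[t+1]\,u_{i-1}[t].
\end{equation}
Taking norms and summing, we get for $t\le t'$
\begin{equation}\label{eq:balance}
|u_i[t']|-|u_i[t]|\le\big(L_{i-1}[t']-L_{i-1}[t]\big)-\big(L_i[t']-L_i[t]\big).
\end{equation}
In particular $L_i[t]\le L_{i-1}[t]+|u_i[0]|$, so that
\begin{equation}\label{eq:length}
L_i[t]\le\sum_{j=2}^i|u_j[0]|\qquad\text{for all }t.
\end{equation}

\section{Main Results}

\begin{theorem}\label{th:upper}
Consider any hierarchy, with dynamic \eqref{eq:model} and weights satisfying \eqref{eq:mean}. Put $U=v_0/p$ and assume that $hd\le\min\{1/2,\,1/(8U)\}$. Then, for every bird $i$,
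$$
h\sum_{t=0}^\infty\E\|v_i[t]-v_1[0]\|\le
2(1+2x_0)\,UD\,(2d)^b\exp\big(8U\sqrt D+128U^2\big).
$$
In particular the birds flock almost surely, and the same quantity bounds $\E\sup_t\|x_i[t]-x_1[t]\|-x_0$.
\end{theorem}

If $d$ and $v_0$ are fixed, the assumption $h\le1/(k-1)$ of \cite{DM} implies our restriction on $h$ for all large $k$.

\begin{theorem}\label{th:lower}
Let $V>p$, $\beta=\frac14\arccos(p/V)$ and $c=V\sin^3\beta/(9p)$. There is $k_0=k_0(V,p)$ such that the following holds for $k\ge k_0$. Consider the chain with initial data
$$
v_i[0]=V\big(\cos(i-1)\theta,\,-\sin(i-1)\theta,\,0\big),\qquad x_i[0]=k^{10}v_i[0],
$$
where $\theta=\sin^2\beta/(8\sqrt k)$. Assume \eqref{eq:mean} and one of the conditions
\begin{enumerate}
\item[\rm(i)] $a_{i,i-1}[t+1]\le(1+\|x_i[t]-x_{i-1}[t]\|)^{-1}$ for all $i\ge2$ and $t\ge0$;
\item[\rm(ii)] $h\le k^{-9}$.
\end{enumerate}
Then, with probability at least $1-1/k$, the distance between birds $k$ and $k-1$ never decreases, and
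$$
\lim_{t\to\infty}\|x_k[t]-x_{k-1}[t]\|\ge e^{c\sqrt k}\,\|x_k[0]-x_{k-1}[0]\|.
$$
\end{theorem}

\begin{corollary}\label{cor}
Fix $V>p$. For each $k$ consider the chain, with $h\le\min\{1/2,\,p/(16V)\}$ and a rule for the weights that satisfies \eqref{eq:mean} and {\rm(i)} or {\rm(ii)}. Let $\Gamma_k$ be the supremum of $\E S/(1+x_0)$ over all initial data with speeds at most $V$. Then
$$
\frac{\sin^3\beta}{9}\,\frac Vp\le\liminf_{k\to\infty}\frac{\log\Gamma_k}{\sqrt k}
\le\limsup_{k\to\infty}\frac{\log\Gamma_k}{\sqrt k}\le16\,\frac Vp .
$$
\end{corollary}

For $V\ge2p$ we have $\beta\ge\pi/12$. In that range $\log\Gamma_k$ is of order $(V/p)\sqrt k$ for large $k$, with absolute constants.

\begin{proposition}\label{pr:line}
Consider the chain under \eqref{eq:mean}, with all initial positions and velocities multiples of one vector. If $U=v_0/p$ and $h\le\min\{1/(k-1),\,1/(10U)\}$, then for all $i\ge2$ and $t\ge0$
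$$
\E\big(1+\|x_i[t]-x_{i-1}[t]\|\big)\le2e^{2U+20U^2}\big(1+\|x_i[0]-x_{i-1}[0]\|\big).
$$
\end{proposition}

\section{Examples}

The first two examples are the case $\alpha=1$ of models in \cite{DM}.

\begin{example}[Links that fail at a constant rate]
Let
$$
a_{ij}[t+1]=\frac{X_{t,ij}}{1+\|x_i[t]-x_j[t]\|},
$$
where the $X_{t,ij}$ are independent, with values in $[0,1]$ and mean $p$. Bernoulli variables describe failures, and $X_{t,ij}=p$ is the deterministic model. Both \eqref{eq:mean} and (i) hold. Corollary~\ref{cor} thus applies with a small fixed time step, and also with $h=1/(k-1)$ for large $k$.
\end{example}

\begin{example}[Links that become rare with distance]
Given $\FF_t$, let $a_{ij}[t+1]$ equal $p$ with probability $(1+\|x_i[t]-x_j[t]\|)^{-1}$, and $0$ otherwise. Condition \eqref{eq:mean} holds but (i) does not. Theorem~\ref{th:upper} applies as stated, and Theorem~\ref{th:lower} applies when $h\le k^{-9}$.
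\end{example}

\begin{example}[The bicycle]
This formal computation explains the results and is not used in the proofs. Take $p=1$, continuous time, no noise and a large gap $g$ between a bird and its leader. The velocity $v$ of the bird satisfies $v'=g'/|g|$. With $\hat g=g/|g|$ this reads
$$
(v-\hat g)'=(\log|g|)'\,\hat g .
$$
So $v$ and $v-\hat g$ move as the front and rear wheels of a bicycle of length one, and $\log|g|$ is the signed distance covered by the rear wheel. If $v$ runs around a circle of radius $V>1$, the rear wheel settles on a circle of radius $\sqrt{V^2-1}$ (see \cite{FLT}). Each lap then multiplies the gap by $\exp(2\pi\sqrt{V^2-1})$.

Now place the velocities of a chain on that circle, an angle $\theta$ apart. The last one has to turn through an angle close to $k\theta$ to reach the first. Each bird cuts the corner of its leader's path, and in total this shrinks the radius by a fraction of order $k\theta^2$. The best choice of $\theta$ is therefore of order $k^{-1/2}$, which gives about $\sqrt k$ laps.
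\end{example}

\section{Proofs}

We use the units of Section~\ref{sec:units}.

\subsection{The upper bound}

The idea is to weight a steep convex function of the velocity by the gap, which is proportional to the reaction time of the bird. Convexity then absorbs almost all the growth of the gap. For $\kappa\ge16$ define
$$
\eta(v)=|v|\,e^{\kappa^2|v|^2/2},\qquad \mu=16/\kappa^2\le1/16 .
$$

\begin{lemma}\label{lem:eta}
Let $v,u\in\R^3$ and $0<H\le1/2$, with $H|u|\le1/4$. Then
\begin{multline*}
\frac{\eta(v+Hu)-\eta(v)}{H}+|u|\max\{\eta(v),\eta(v+Hu)\}\\
\le(1+\mu/2)\,\eta(v+u)-(1-\mu)\,\eta(v).
\end{multline*}
\end{lemma}

\begin{proof}
By continuity we may assume that $u\neq0$ and that the segment $[v,v+u]$ avoids the origin. The function $F(r)=re^{\kappa^2r^2/2}$ satisfies $F''\ge\kappa^2F$ and $F'/r\ge\kappa^2F$. Hence $\eta$ is convex, and its Hessian is at least $\kappa^2\eta$ times the identity away from the origin. So $f(s)=\eta(v+su)$ satisfies $f''\ge\zeta^2f$ with $\zeta=\kappa|u|$.

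Put $\varphi(y)=\sinh y/y$ and $\bar f=(1-H)f(0)+Hf(1)$. The maximum principle, the monotonicity of $\varphi$ and $H\le1-H$ give
$$
f(H)\le\frac{\sinh((1-H)\zeta)f(0)+\sinh(H\zeta)f(1)}{\sinh\zeta}
\le\frac{\varphi((1-H)\zeta)}{\varphi(\zeta)}\,\bar f .
$$
The ratio $\varphi'/\varphi=\coth y-1/y$ is increasing. It is at least $y/4$ for $y\le1$, because there $\varphi'\ge y/3$ and $\varphi\le4/3$. As $\varphi$ is convex and $(1-H)\zeta\ge\zeta/2$, we obtain
$$
\frac{\varphi(\zeta)}{\varphi((1-H)\zeta)}\ge1+HW,\qquad W=\min\{\zeta^2/8,\ \zeta/4\}.
$$
Thus $f(H)\le\bar f/(1+HW)$. Also $f(0)\le2\bar f$, so the left side of the Lemma is at most
$$
f(1)-f(0)+\bar f\Big(2|u|-\frac{W}{1+HW}\Big).
$$
Now
$$
\frac W{1+HW}\ge\min\Big\{\frac{\kappa^2|u|^2}{16},\ \frac{\kappa|u|}8,\ \frac1{2H}\Big\}.
$$
The last two entries are at least $2|u|$, and $2|u|-\kappa^2|u|^2/16\le\mu$. The result follows from $\bar f\le f(0)+f(1)/2$.
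\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Work in the frame of the first bird, so that $v_1=0$ and $|v_i[t]|\le U$. Let $H=hd$ and, for $i\ge2$,
$$
\Phi_i[t]=\eta(v_i[t])\min_{j\in\LL(i)}\big(1+|x_j[t]-x_i[t]|\big).
$$
Fix $i$ and $t$. Write $v=v_i[t]$, $v_j=v_j[t]$ and $s_j=1+|x_j[t]-x_i[t]|$. Let $j_*\in\LL(i)$ minimize $s_j$, and put $s=s_{j_*}$ and $u=v_{j_*}-v$. Note that $\delta|u|\le H|u|\le1/4$.

The new velocity is the convex combination of the points $v+H(v_j-v)$, with weights $\xi_{ij}[t+1]/H$, and of $v$, with the remaining weight. For $j\ne j_*$ we use $\eta(v+H(v_j-v))-\eta(v)\le H\eta(v_j)$. With $\lambda=\delta/(Hs)\le1$, convexity and \eqref{eq:mean} give
$$
\E\big(\eta(v_i[t+1])\mid\FF_t\big)\le(1-\lambda)\eta(v)+\lambda\eta(v+Hu)+\sum_{j\ne j_*}\frac\delta{s_j}\eta(v_j).
$$
The minimum in $\Phi_i[t+1]$ is at most $s+\delta|u|$. This quantity is $\FF_t$-measurable and at most $5s_j/4$ for every $j\in\LL(i)$. Multiplying by it and applying Lemma~\ref{lem:eta},
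\begin{multline*}
\E(\Phi_i[t+1]\mid\FF_t)-\Phi_i[t]\\
\le\delta\Big((1+\mu/2)\eta(v_{j_*})+\frac54\sum_{j\ne j_*}\eta(v_j)-(1-\mu)\eta(v)\Big).
\end{multline*}

Let $I_i=\delta\sum_{t\ge0}\E\eta(v_i[t])$ and $\Phi_0=(1+2x_0)Ue^{\kappa^2U^2/2}$, so that $I_1=0$ and $\Phi_i[0]\le\Phi_0$. Take expectations, sum over $t<n$, discard $\E\Phi_i[n]\ge0$ and let $n\to\infty$. Since $\mu\le1/16$, we get
$$
I_i\le2\Phi_0+c_i\max_{j\in\LL(i)}I_j,\qquad
c_i=\begin{cases}e^{2\mu}&\text{if }|\LL(i)|=1,\\ 2d&\text{otherwise.}\end{cases}
$$
Iteration along a line of command gives $I_i\le2\Phi_0D(2d)^be^{2\mu D}$. Choose $\kappa^2=256+8\sqrt D/U$. Then $2\mu D\le4U\sqrt D$ and $\kappa^2U^2/2=128U^2+4U\sqrt D$. As $|v|\le\eta(v)$, this is the stated bound. The last assertion follows because the relative position is the sum of the increments $\delta v_i[t]$.
\end{proof}

\subsection{The lower bound}

Let $R=V/p>1$, so that $R\cos4\beta=1$ and $0<\beta<\pi/8$. The motion is planar. We write $y^\perp$ for the rotation of $y$ by $\pi/2$, and $y\wedge y'=y^\perp\cdot y'$. All statements below are for $k$ large in terms of $V$ and $p$. Define
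$$
\nu=2R\sin\frac\theta2,\qquad \Lambda=\frac1{\sin\beta},\qquad m=4\Lambda\nu,\qquad \eps=k^{-3},\qquad \tau_0=pk^{10}.
$$
Both $\nu$ and $m$ are of exact order $k^{-1/2}$, and $m\le R\sin\beta/(2\sqrt k)$. Initially $x_i=\tau_0v_i$, and for $i\ge2$ we have $|u_i|=\nu$ and $|g_i|=\tau_0\nu\ge k^9$. By \eqref{eq:length}, $L_i\le R\sqrt k$ at all times.

Let $N$ be the first step at which some $|g_i|<k^9$. Let $T$ be the smaller of $N$ and the first step at which some $|u_i|>m$. The main task is to show that $T=\infty$ with high probability. Under either (i) or (ii),
\begin{equation}\label{eq:small}
\xi_i[t+1]\le k^{-9}\qquad\text{for }t<N.
\end{equation}

We pass to continuous time. Put $\tau_t=\tau_0+\delta t$. On $[\tau_t,\tau_{t+1})$ let $v_i,u_i,L_i$ keep their values at step $t$, and interpolate $x_i$ and $g_i$ linearly. Then $x_i'=v_i$ and $g_i'=u_i$ off the grid. For $\tau\le\tau_N$ set
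$$
w_i(\tau)=v_i[0]+\int_{\tau_0}^\tau\frac{u_i}{|g_i|},\qquad
\ell_i(\tau)=\int_{\tau_0}^\tau\frac{|u_i|}{|g_i|},
$$
with $w_1=v_1$ and $\ell_1=0$. Randomness enters only through the next lemma.

\begin{lemma}\label{lem:noise}
With probability at least $1-1/k$, for all $i$ and all finite $\tau\le\tau_N$,
\begin{equation}\label{eq:good}
|v_i(\tau)-w_i(\tau)|\le\eps,\qquad|L_i(\tau)-\ell_i(\tau)|\le\eps .
\end{equation}
\end{lemma}

\begin{proof}
Consider the martingale
$$
\sum_{s<\min\{t,N\}}\Big(\xi_i[s+1]-\frac\delta{\sigma_i[s]}\Big)u_i[s],
$$
and the one with $|u_i[s]|$ in place of $u_i[s]$. By \eqref{eq:small} and $|u_i|\le2R$, their second moments are at most
$$
\E\sum_{s<N}\xi_i[s+1]^2|u_i[s]|^2\le k^{-9}\cdot2R\cdot R\sqrt k .
$$
By Doob's inequality, all these martingales stay below $\eps/2$ in norm, except with probability at most $16R^2k^{-3/2}\le1/k$.

On that event $\sum_{s<N}\delta|u_i[s]|/\sigma_i[s]\le R\sqrt k+1$. For $s<N$ and $\tau\in[\tau_s,\tau_{s+1}]$ we have $|g_i(\tau)|\ge k^9/2$ and
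$$
\Big|\frac1{|g_i(\tau)|}-\frac1{\sigma_i[s]}\Big|\le\frac{2(1+2R)k^{-9}}{\sigma_i[s]} .
$$
An incomplete step contributes at most $4Rk^{-9}$ to either integral. So the integrals differ from the compensators of $v_i$ and $L_i$ by $O(k^{-17/2})\le\eps/2$.
\end{proof}

From now on we fix an outcome for which \eqref{eq:good} holds. In particular $\ell_i\le R\sqrt k+1$. The next lemma shows that the polygon formed by the velocities stays close to the circle. Put $\rho=R(1-\frac14\sin^2\beta)^{1/2}$, and note that $\rho>R\cos\beta$ and $\rho>0.98R$.

\begin{lemma}\label{lem:polygon}
Let $i\ge2$ and $t<T$.
\begin{enumerate}
\item[\rm(a)] $u_i[t]\ne0$ and $v_i[t]\wedge u_i[t]\ge\rho|u_i[t]|$.
\item[\rm(b)] If $|w-v_i[t]|\le m$, then $|w|>R\cos\beta$ and the angle between $u_i[t]$ and $w^\perp$ is less than $\beta$.
\item[\rm(c)] If $t+1<T$, the direction of $u_i[t+1]$ is obtained from that of $u_i[t]$ by a counterclockwise rotation through an angle in $[0,2\beta)$.
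\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\rho_i=(R^2-im^2)^{1/2}\ge\rho$. We show by induction on $t$ that $v_i\wedge u_i\ge\rho_i|u_i|$ for all $i$, and $u_i\ne0$ for $i\ge2$. The case $i=1$ is trivial. At $t=0$ and for $i\geq2$, $v_i\wedge u_i=(R^2-\nu^2/4)^{1/2}\,\nu\ge\rho_i\nu$.

Let $t+1<T$ and write \eqref{eq:u} as $q=q_1+q_2$, where
$$
q=u_i[t+1],\qquad q_1=(1-\xi_i[t+1])u_i[t]\ne0,\qquad q_2=\xi_{i-1}[t+1]u_{i-1}[t].
$$
Since $v_{i-1}\wedge u_i=v_i\wedge u_i$, the induction hypothesis gives
$$
v_{i-1}[t]\wedge q\ge\rho_i|q_1|+\rho_{i-1}|q_2|>0 .
$$
So $q\ne0$; put $\hat q=q/|q|$. By the Cauchy-Schwarz inequality and $|q|\le m$,
$$
\rho_i\,\hat q\cdot q_2+|q|\,\hat q\wedge q_2\le(\rho_i^2+m^2)^{1/2}|q_2|=\rho_{i-1}|q_2| .
$$
Finally $v_i[t+1]=v_{i-1}[t]-q_1$ and $q_1\wedge q=q\wedge q_2$, whence
$$
v_i[t+1]\wedge q\ge\rho_i|q_1|+\rho_{i-1}|q_2|-q\wedge q_2\ge\rho_i\big(|q_1|+\hat q\cdot q_2\big)\ge\rho_i|q| .
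$$

(b) By (a), $w\wedge u_i/|u_i|\ge\rho-m$, while $|w|\le R+m$. It suffices to note that $\rho-m>(R+m)\cos\beta$ for large $k$.

(c) The direction of $u_2$ is constant. For $i\ge3$, by (b), the vectors $u_i$ and $u_{i-1}$ at steps $t$ and $t+1$ all lie within an angle $\beta$ of $v_{i-1}[t]^\perp$. Write $\preceq$ for the counterclockwise order of directions in this sector. Initially $u_i\preceq u_{i-1}$ for all $i\ge3$. If this holds at step $t$, then \eqref{eq:u} gives
$$
u_i[t]\preceq u_i[t+1]\preceq u_{i-1}[t]\preceq u_{i-1}[t+1].
$$
So it holds at step $t+1$, and (c) follows.
\end{proof}

\begin{lemma}\label{lem:pump}
Let $i\ge2$, and let $\psi_i$ be a continuous argument of $g_i$. On $[\tau_0,\tau_T)$, off the grid,
$$
0\le\psi_i'\le\ell_i',\qquad(\log|g_i|)'\ge\ell_i'/\Lambda .
$$
\end{lemma}

\begin{proof}
We omit the index $i$. Let $\omega$ be the argument of $u$ that starts at $\psi(\tau_0)$ and jumps as in Lemma~\ref{lem:polygon}(c). By \eqref{eq:good} and Lemma~\ref{lem:polygon}(b), $w$ has a continuous argument $\phi$ with $|\omega-\phi-\pi/2|<\beta$. Put $\gamma=\omega-\psi$. Since $g'=u$,
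$$
\psi'=\ell'\sin\gamma,\qquad(\log|g|)'=\ell'\cos\gamma .
$$
It suffices to prove that $0\le\gamma\le\pi/2-\beta$.

The function $\gamma$ starts at $0$, jumps only upwards, and solves $\gamma'=-\ell'\sin\gamma$ between jumps. Hence $\gamma\ge0$.

The function $\chi=\phi+\pi/2-\psi$ is continuous and satisfies $|\chi-\gamma|<\beta$. It starts below $\beta<\pi/2-2\beta$. Suppose it reaches $\pi/2-2\beta$ for a first time. The left limit of $\gamma$ at that time lies in $[\pi/2-3\beta,\pi/2-\beta]$. Since $|\phi'|\le\ell'/|w|$, the left derivative of $\chi$ is at most
$$
\ell'\Big(\frac1{R\cos\beta}-\cos3\beta\Big).
$$
This is negative, because $\ell'>0$ and $R\cos\beta\cos3\beta>R\cos4\beta=1$, a contradiction. So $\chi<\pi/2-2\beta$ and $\gamma<\pi/2-\beta$.
\end{proof}

Thus the gaps grow. The danger is that one of them grows much faster than the others, for then that bird would react slowly and cut across the circle. The next lemma rules this out, using the fact that each gap turns in only one direction.

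\begin{lemma}\label{lem:z}
For $i\ge2$, the function $z_i(\tau)=|g_i(\tau)|/\tau$ satisfies $z_i\le3\nu$ on $[\tau_0,\tau_T)$.
\end{lemma}

\begin{proof}
Put $M_i=v_i-w_i$ and $y_i=\tau w_i-x_i$. Then $|M_i|\le\eps$, $y_1=0$, $y_i(\tau_0)=0$, and
$$
y_i'=-M_i+\frac{\tau u_i}{|g_i|}
=-M_i+\frac{g_i}{|g_i|}+\frac{y_{i-1}-y_i+\tau(M_{i-1}-M_i)}{|g_i|}.
$$
If $|y_{i-1}|\le(1+2(i-1)\eps)\tau$, then $|y_i|'\le1+\eps$ wherever $|y_i|>(1+2i\eps)\tau$. By induction, $|y_i|\le(1+2i\eps)\tau$ for all $i$.

Now fix $i$ and omit it. Let $Y=y/\tau$, $\hat g=g/|g|$, and
$$
A=1-\hat g\cdot Y\ge-2k\eps,\qquad B=-\hat g^\perp\cdot Y .
$$
Initially $A=1$, $B=0$ and $z=\nu$. We have
$$
Y'=w'-\frac{Y+M}\tau,\qquad w'=\frac{g'}{|g|}=(\log|g|)'\hat g+\psi'\hat g^\perp .
$$
Differentiating $A$ and $B$ gives the identities
\begin{equation}\label{eq:AB}
B'=-A\psi'+\frac{\hat g^\perp\cdot M-B}\tau,\qquad
(\log z+A)'=B\psi'+\frac{\hat g\cdot M-A}\tau .
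\end{equation}
By the first identity and Lemma~\ref{lem:pump}, $B'\le2k\eps\ell'$ wherever $B>\eps$. Hence $B\le\eps+2k\eps\ell$.

Next, $|Y|'\le\ell'-(|Y|-\eps)/\tau$ almost everywhere, which yields
$$
\int_{\tau_0}^\tau(|Y(r)|-\eps)_+\,\frac{dr}r\le\ell(\tau).
$$
If $A<\eps$ then $|Y|-\eps\ge1/2$. So in all cases $\eps-A\le6k\eps(|Y|-\eps)_+$. Integrating the second identity in \eqref{eq:AB}, and using $0\le\psi'\le\ell'$ again,
$$
\log z\le\log\nu+1+2k\eps+(\eps+2k\eps\ell)\ell+6k\eps\ell=\log\nu+1+O(1/k).
$$
Since $e<3$, the Lemma follows.
\end{proof}

The last step is a comparison between two times, modelled on Oleinik's one-sided estimate for rarefaction waves \cite{Oleinik}.

\begin{lemma}\label{lem:T}
$T=\infty$.
\end{lemma}

\begin{proof}
Suppose that $T$ is finite. By Lemma~\ref{lem:pump} the gaps do not decrease on $[\tau_0,\tau_T]$, so $T<N$. It remains to show that $|u_i[T]|\le m$ for every $i\ge2$.

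Put $f_i=\ell_i-\Lambda\log\tau$. For $\tau_0\le\tau\le\tau'\le\tau_T$ write $\Delta f_i=f_i(\tau')-f_i(\tau)$. Let $u_i(\tau^-)$ denote the left limit, with $u_i(\tau_0^-)=u_i[0]$. By \eqref{eq:balance} and \eqref{eq:good},
\begin{equation}\label{eq:two}
\max\{|u_i(\tau'^-)|,|u_i(\tau')|\}\le|u_i(\tau^-)|+\Delta f_{i-1}-\Delta f_i+4\eps .
\end{equation}
The left derivative of $f_i$ has the sign of $|u_i(\tau^-)|-\Lambda z_i(\tau)$. Moreover $|u_i[0]|=z_i(\tau_0)$ and $\Lambda>1$. Consequently
\begin{equation}\label{eq:min}
|u_i(\tau^-)|\le\Lambda z_i(\tau)\quad\text{if $\tau$ minimizes $f_i$ on $[\tau_0,\tau']$.}
\end{equation}

We claim that $\Delta f_i\le4i\eps$ for all pairs $\tau\le\tau'$. This is clear for $i=1$. For $i\ge2$ choose a pair that maximizes $\Delta f_i$; we may assume the maximum is positive. Then \eqref{eq:min} applies, and the left derivative at $\tau'$ is nonnegative, so $|u_i(\tau'^-)|\ge\Lambda z_i(\tau')$. By Lemma~\ref{lem:pump},
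$$
\log z_i(\tau')-\log z_i(\tau)\ge\Delta f_i/\Lambda>0 .
$$
Hence $|u_i(\tau'^-)|\ge|u_i(\tau^-)|$, and \eqref{eq:two} gives $\Delta f_i\le\Delta f_{i-1}+4\eps$. The claim follows by induction.

Now take $\tau'=\tau_T$, and let $\tau$ minimize $f_i$ on $[\tau_0,\tau_T]$, so that $\Delta f_i\ge0$. From \eqref{eq:two}, \eqref{eq:min}, the claim and Lemma~\ref{lem:z}, which extends to $\tau_T$ by continuity,
$$
|u_i[T]|\le3\Lambda\nu+4k\eps<4\Lambda\nu=m .
$$
This contradicts the definition of $T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
On the event of Lemma~\ref{lem:noise}, the preceding lemmas hold for all times. In particular no gap ever decreases. Each $v_i$ converges, because its path has finite length. If the limit of $u_i$ were not zero, then $\ell_i$ would diverge, since $|g_i|$ grows at most linearly. So every $v_i$ tends to $v_1$.

Follow the polygonal paths of the velocities, interpolating linearly between steps. By Lemma~\ref{lem:polygon}(a) they avoid the open disc of radius $\rho$ about the origin. Give $v_i$ the continuous argument that starts at $-(i-1)\theta$. Since $|u_i|\le m$ throughout, the arguments of $v_{i-1}$ and $v_i$ always differ by the small angle between these vectors, and this angle tends to $0$. The argument of $v_k$ therefore goes from $-(k-1)\theta$ to $0$, and $\lim_tL_k[t]\ge\rho(k-1)\theta$. By Lemma~\ref{lem:pump} and \eqref{eq:good},
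$$
\lim_{t\to\infty}\log\frac{|g_k[t]|}{|g_k[0]|}\ge\big(\rho(k-1)\theta-\eps\big)\sin\beta\ge\frac{R\sin^3\beta}9\sqrt k
$$
for large $k$, because $\rho>0.98R$ and $0.98/8>1/9$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Speeds at most $V$ give $v_0\le2V$. The upper bound follows by summing the estimate of Theorem~\ref{th:upper} over the $k$ birds. For the data of Theorem~\ref{th:lower} we have $x_0\le2Vk^{10}$, and $2S\ge e^{c\sqrt k}$ with probability at least $1-1/k$. This gives the lower bound.
\end{proof}

\subsection{Flocks on a line}

In the deterministic continuous model on a line, the velocity minus a primitive of the kernel at the gap is constant. This is a classical fact in car-following theory \cite{GHP}. We use a supermartingale version of it.

\begin{proof}[Proof of Proposition \ref{pr:line}]
Identify the line with $\R$, fix $i\ge2$ and omit it from the notation. Let $\Psi(g)=\int_0^g(1+|r|)^{-1}dr$. For a fixed sign $\pm$ define
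$$
G[t]=\exp\Big(\pm\big(\Psi(g[t])-v[t]+v[0]\big)-10UhL[t]\Big).
$$
Write $u=u[t]$, $\sigma=\sigma[t]$, $\xi=\xi[t+1]$ and $q=\pm u+10Uh|u|$. Then $|q|\le2|u|\le4U$, so $|\xi q|\le1$. We have
$$
\Big|\Psi(g[t+1])-\Psi(g[t])-\frac{\delta u}\sigma\Big|\le\frac{\delta hu^2}\sigma,
$$
and, from $e^{-y}\le1-y+y^2$ for $|y|\le1$,
$$
\E(e^{-\xi q}\mid\FF_t)\le\exp\Big(\frac\delta\sigma(-q+hq^2)\Big).
$$
Together these give
$$
\E(G[t+1]\mid\FF_t)\le G[t]\exp\Big(\frac{5\delta h|u|}\sigma(|u|-2U)\Big)\le G[t].
$$
By \eqref{eq:length}, $hL[t]\le2Uh(k-1)\le2U$. Also $|v[t]-v[0]|\le2U$. Hence
$$
\E e^{\pm\Psi(g[t])}\le e^{2U+20U^2}e^{\pm\Psi(g[0])}.
$$
Add the two inequalities and use $e^{|\Psi(g)|}=1+|g|$.
\end{proof}

\section{Conclusions}

When the conditional mean of the weights equals the critical kernel and the time step is small enough, flocking needs no smallness of the initial velocities. Depth affects instead the size that the flock reaches. For a chain with constant failure rate and speeds above $p$, the worst case is $\exp(\Theta(\sqrt k))$ times the initial size, and it is attained by velocities wound about $\sqrt k$ times around a circle.

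Several questions are not settled here. When all speeds are at most $p$, a bicycle whose front wheel runs around a circle gains no distance from lap to lap. We expect polynomial growth for $V<p$, but we have proved only the upper bound of Theorem~\ref{th:upper}. For links that become rare with distance, our lower bound needs a polynomially small time step. We also do not know whether the factor $(2d)^b$ can be removed. Finally, the proof of Theorem~\ref{th:upper} uses the equality in \eqref{eq:mean}, and the worst size under the one-sided hypothesis of \cite{DM} remains to be determined.

\end{document}
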